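# THE COST OF FINDING COORDINATES IS AN INFORMATION BOTTLENECK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function that tolerates noise in its coordinates does not need those coordinates to be found precisely. We turn this observation into a two-sided risk bound. Consider Gaussian-design regression of $f(x)=g(W^\top x)$, with an unknown orthonormal $k$-frame $W$ in $\mathbb R^d$. Pass the input of $g$ through the Gaussian channel that minimizes mutual information plus $\alpha$ times the error of predicting $g$, and call the resulting error $D_g(\alpha)$. For every bounded class of links, one estimator has risk at most the known-subspace minimax risk plus $D_g(n/d)+1/n$, simultaneously for all $g$ in the class. If $k\le d/4$, no estimator beats $D_g(n/d)$, even one that knows $g$. Both statements hold up to factors in the risk and the sample size that depend only on the noise level. No smoothness or convexity is assumed, and $k$ may be proportional to $d$. The upper bound rests on a geometric result: we prove the representation entropy conjecture of Anonymous (2027) for every anisotropic profile, with dimension-free constants. Applications include all anisotropic Besov profiles, all gradient covariance spectra, and the parity link.

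## 1 INTRODUCTION

A regression function of many variables may be a function $g(W^\top x)$ of a few unknown coordinates. Anonymous (2027) proposed that its estimation risk splits into a price for the link $g$ and a price for the coordinates $W$. That paper proves the split for isotropic Besov links with $k$ fixed. In a different model, it counts the distinguishable frames of a two-block smoothness profile and conjectures the count for general profiles.

Two questions remain. What is the price of the coordinates for an arbitrary link? And how is it related to the count of frames?

**What do the coordinates cost?** Let $Z\sim N(0,I_k)$, and let $\widetilde Z$ be a noisy linear measurement of $Z$, jointly Gaussian with it. Choose the measurement to minimize

$$\operatorname{Info}(Z;\widetilde Z)+\alpha\,\mathbb E\operatorname{Var}\big(g(Z)\mid\widetilde Z\big),$$

where Info is mutual information. Let $D_g(\alpha)$ be the expected conditional variance at the optimum. This problem involves neither the ambient dimension nor any data. We prove that, up to constant factors in the risk and in $n$,

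$$\boxed{\text{cost of unknown coordinates with }n\text{ observations}\;=\;D_g(n/d).}\tag{1}$$

Theorem 2 gives the upper bound and Theorem 3 the lower bound, both link by link. Together they prove the proposed split for every bounded link class (Theorem 4).

A close relative of this variational problem describes fixed links in the limit $n,d\to\infty$ with $n/d$ and $k$ fixed (Barbier et al., 2019; Aubin et al., 2018). That limit does not reach minimax rates, whose hard links change with $n$, or links with many coordinates. Our bounds hold at every sample size, uniformly in the link and in $k\le d/4$.

**How many frames must be distinguished?** For inverse smoothnesses $\lambda_1,\dots,\lambda_d$, we show that the representation entropy at resolution $r$ is

$$\sum_{i<j}|\lambda_i-\lambda_j|\,\log(1/r)+O(\text{dimension of the frame space}),$$

with a constant independent of $d$, the profile and $r$ (Theorem 1). A Gaussian channel is an oriented ellipsoid, so this result also counts channels. That count drives the upper bound in (1).

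Section 5 evaluates the cost in three cases. It can carry a logarithm whose coefficient is the slope above, follow a power law, or stay constant until $n\asymp dk\log k$.

## 2 SETUP: LINKS, ORACLES AND GAUSSIAN CHANNELS

We observe $n$ independent pairs

$$Y_i=f_{W,g}(X_i)+\xi_i,\qquad f_{W,g}(x)=g(W^\top x),\qquad X_i\sim N(0,I_d),$$

with independent noise $\xi_i\sim N(0,\sigma^2)$, $\sigma>0$. The frame lies in $\mathrm{St}(d,k)=\{W\in\mathbb R^{d\times k}:W^\top W=I_k\}$. For functions, $\|\cdot\|$ is the Gaussian $L_2$ norm. For matrices it is the operator norm. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\sigma$.

**Links and oracles.** Let $\mathcal K$ be any nonempty set of measurable functions $g:\mathbb R^k\to[-1,1]$. Put $\mathcal G=\{g\circ O:g\in\mathcal K,\ O\in O(k)\}$ and

$$R_n^\star=\inf_{\widehat f}\ \sup_{g\in\mathcal K,\ W}\mathbb E\|\widehat f-f_{W,g}\|^2 .$$

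Replacing $\mathcal K$ by $\mathcal G$ does not change $R_n^\star$. Write $R_n^\circ(\cdot)$ for the minimax risk when $W$ is known. Then $R_n^\circ(\mathcal K)$ is the known-frame risk, $R_n^\circ(\mathcal G)$ is the known-subspace risk, and

$$R_n^\circ(\mathcal K)\le R_n^\circ(\mathcal G)\le R_n^\star .$$

**Channels.** A jointly Gaussian measurement $\widetilde Z$ is described by its residual covariance $S=\operatorname{Cov}(Z\mid\widetilde Z)$, which can be any matrix with $0\preceq S\preceq I$. We call $S$ a *channel*. Its information and its distortion are

$$\mathcal I(S)=\tfrac12\log\det S^{-1},\qquad \psi_g(S)=\mathbb E\operatorname{Var}\big(g(Z)\mid\widetilde Z\big).$$

**Definition 1 (bottleneck curve).** For square-integrable $g$ and $\alpha>0$, let

$$\Phi_g(\alpha)=\min_{0\prec S\preceq I}\{\mathcal I(S)+\alpha\,\psi_g(S)\}.\tag{2}$$

An *optimal channel* is a minimizer with the largest distortion. That distortion is $D_g(\alpha)$.

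Optimal channels exist because $\psi_g$ is continuous and $\mathcal I$ has compact sublevel sets. The function $\Phi_g$ is concave with supergradient $D_g$. Hence $D_g$ is nonincreasing, and

$$D_g(\alpha)\le\overline D_g(\alpha):=\frac{\Phi_g(\alpha)}{\alpha}=\frac1\alpha\int_0^\alpha D_g\le\operatorname{Var}g .\tag{3}$$

The same definitions apply to functions on $\mathbb R^d$.

**Lemma 1 (channel calculus).** *Let $S,S_1,S_2$ be channels and let $f=f_{W,g}$.*

(a) *The map $g\mapsto\psi_g(S)^{1/2}$ is a seminorm bounded by $\|g\|$.*

(b) *If $S_1\preceq KS_2$ with $K\ge1$, then $\psi_g(S_1)\le K\psi_g(S_2)$.*

(c) *$\psi_g\big((S_1+S_2)/2\big)\le5\psi_g(S_1)+5\psi_g(S_2)$.*

(d) *If $S$ is optimal for $g$, then $WSW^\top+I-WW^\top$ minimizes (2) for $f$, with the same information and distortion.*

(e) *For every $V\in\mathrm{St}(d,k)$ there is $O\in O(k)$ with $\|f-f_{VO,g}\|^2\le2\psi_f(I-VV^\top)$.*

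The proof is in Appendix A. Part (c) takes the place of smoothness: a function that tolerates two noise patterns separately also tolerates them together.

## 3 REPRESENTATION ENTROPY OF EVERY PROFILE

We recall the geometry of Anonymous (2027). Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. In that paper $\lambda_i=1/\beta_i$ for a smoothness profile $\boldsymbol\beta$. Here any real values are allowed. The frame space is $\mathcal M=O(d)/H$, where $H$ is the centralizer of $\Lambda$. Its dimension is $m=\#\{i<j:\lambda_i\ne\lambda_j\}$. At resolution $r\in(0,1)$ it carries the metric

$$\rho_r(Q,Q')=\sup_{0\le t\le\log(1/r)}\log\kappa\big(e^{-t\Lambda}Q^\top Q'e^{t\Lambda}\big),$$

where $\kappa$ is the condition number. The representation entropy $\mathsf E(r;b)$ is the log covering number of $\mathcal M$ by $\rho_r$-balls of radius $b$. Put $\mathfrak A=\sum_{i<j}|\lambda_i-\lambda_j|$.

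**Theorem 1 (representation entropy; dimension-uniform).** *For every $b>0$ there is $C_b$ such that, for all $d$, $\Lambda$ and $r\in(0,1)$,*

$$\mathfrak A\log(1/r)-bm\ \le\ \mathsf E(r;b)\ \le\ \mathfrak A\log(1/r)+C_b\,m .$$

This proves Conjecture 1 of Anonymous (2027), which allowed the error to depend arbitrarily on $d$ and the profile. Appendix B lets the dilation $r^{-\Lambda}$ act on $\mathcal M$. On a metric ball it expands volume by $r^{-\mathfrak A}e^{O(m)}$, and the image fills a fraction $e^{-O(m)}$ of the space.

**From frames to channels.** For positive definite $d\times d$ matrices, let $e^{2t_1},\dots,e^{2t_d}$ be the eigenvalues of $S^{-1}S'$. Define

$$d_\infty(S,S')=2\max_i|t_i|,$$

$$\mathcal J(S,S')=\mathcal I(S)+\mathcal I(S')-2\,\mathcal I\Big(\frac{S+S'}2\Big)=\sum_i\log\cosh t_i .$$

Thus $d_\infty(S,S')\le t$ means $e^{-t}S\preceq S'\preceq e^tS$.

**Corollary 1 (local count of channels).** *There is an absolute $C_0$ with the following property. If distinct members of $\mathcal N$ are at $d_\infty$-distance at least $9$, then for all $S_*\succ0$ and $u\ge0$,*

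$$\#\{S\in\mathcal N:\mathcal J(S,S_*)\le u\}\le e^{C_0du}.$$

The bound does not depend on how informative $S_*$ already is. Refining a channel by one nat costs $O(d)$ nats of description.

## 4 THE BOTTLENECK LAW

### 4.1 The estimator

Consider the channels $S\succ0$ on $\mathbb R^d$ with $\operatorname{rank}(I-S)\le k$. Choose $S_1,S_2,\dots$ greedily: $S_l$ minimizes $\mathcal I$ among those at $d_\infty$-distance at least $9$ from all earlier choices. Compactness gives $\mathcal I(S_l)\to\infty$. For any such channel $S$, the first $S_l$ at distance less than $9$ satisfies

$$S_l\preceq e^9S,\qquad\mathcal I(S_l)\le\mathcal I(S).\tag{4}$$

Fix $W_l\in\mathrm{St}(d,k)$ whose span contains the range of $I-S_l$.

Set

$$\eta=\frac1{16(1+\sigma^2)},\qquad C_1=\frac{2C_0}\eta,\qquad n'=\Big\lfloor\frac{\eta\sigma^2n}{32}\Big\rfloor,\qquad\epsilon^2=8R^\circ_{n'}(\mathcal G)+\frac1n .$$

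Let $\mathcal G_\epsilon$ be a maximal $\epsilon$-separated subset of $\mathcal G$. Appendix C shows that it is finite. The *candidates* are the pairs $(S,f)=(S_l,f_{W_l,h})$ with $h\in\mathcal G_\epsilon$. Let $(\widehat S,\widehat f)$ be a candidate minimizing

$$\frac1n\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2+\psi_f(S)+C_1\frac dn\,\mathcal I(S).\tag{5}$$

**Theorem 2 (upper bound for every link).** *For all $k\le d$, $n\ge1$, $g\in\mathcal G$ and $W\in\mathrm{St}(d,k)$,*

$$\mathbb E\|\widehat f-f_{W,g}\|^2\le C\Big[R^\circ_{\lfloor cn\rfloor}(\mathcal G)+D_g\Big(\frac{cn}d\Big)+\frac1n\Big].$$

A standard analysis of (5) would charge the whole penalty at the truth. That gives $\overline D_g$, which already loses a logarithm for linear links. Appendix C instead measures each candidate relative to the optimal channel of the truth. By optimality and Lemma 1(c), the excess penalty pays for the local count in Corollary 1. The information of the optimal channel then cancels.

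### 4.2 Lower bound and minimax rate

**Theorem 3 (lower bound for every link).** *There is an absolute $c_*>0$ such that, for all $d\ge4k$, $n\ge1$ and square-integrable $g$,*

$$\inf_{\widehat f}\ \sup_{W\in\mathrm{St}(d,k)}\mathbb E\|\widehat f-f_{W,g}\|^2\ \ge\ c_*\,D_g\Big(\frac{32n}{\sigma^2d}\Big).$$

*The infimum includes estimators that know $g$.*

Appendix D realizes the noise of the optimal channel by tilting $W$ into unused directions. If two tilts give nearly the same function, they define a channel with half the distortion. Optimality forces that channel to carry much more information, and random tilts rarely allow this. Randomly rotating the design shows that the bound also holds for the Bayes risk under uniform $W$.

Taking suprema over $g$ gives the split.

**Theorem 4 (minimax rate for every link class).** *For every $\mathcal K$, $d\ge4k$ and $n\ge1$,*

$$c\Big[R_n^\circ(\mathcal G)+\sup_{g\in\mathcal K}D_g\Big(\frac{Cn}d\Big)\Big]\le R_n^\star\le C\Big[R^\circ_{\lfloor cn\rfloor}(\mathcal G)+\sup_{g\in\mathcal K}D_g\Big(\frac{cn}d\Big)+\frac1n\Big].$$

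The term $1/n$ can be dropped once some link has variance at least $1/n$. Indeed, $D_g(\alpha)\ge\min\{\operatorname{Var}g,\,1/(2\alpha)\}$ (Appendix A).

**From known subspace to known frame.** Rotations inside the subspace cost at most the averaged curve, evaluated at the larger ratio $n/k$.

**Proposition 1 (inner rotations).** *For every $\mathcal K$ and $n\ge1$,*

$$R_n^\circ(\mathcal G)\le C\Big[R^\circ_{\lfloor cn\rfloor}(\mathcal K)+\sup_{g\in\mathcal K}\overline D_g\Big(\frac nk\Big)+\frac1n\Big].$$

The proof is in Appendix E. For a single known link the first term vanishes, so both risk bounds involve only its bottleneck curve and $1/n$.

## 5 EVALUATING THE COST

The proofs for this section are in Appendix F. Throughout, $d\ge4k$.

**Anisotropic Besov links.** Fix $\lambda_1,\dots,\lambda_k>0$ and $1\le q\le\infty$, and put $1/\widetilde\beta=\sum_i\lambda_i$. Take a smooth radial $\varphi$ with $\mathbf 1_{B(0,1)}\le\varphi\le\mathbf 1_{B(0,2)}$. Define Fourier multipliers $P_j$ on $\mathbb R^k$ by giving $P_0+\dots+P_j$ the symbol $\varphi(2^{-j\Lambda}\omega)$. Let

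$$\mathcal K=\Big\{g:\ |g|\le1,\ \big\|\big(2^j\|P_jg\|_{L_2(dz)}\big)_{j\ge0}\big\|_{\ell^q}\le1\Big\}.$$

Let $\mathfrak A$ be the slope of the padded profile $(\lambda_1,\dots,\lambda_k,0,\dots,0)\in\mathbb R^d$.

**Corollary 2 (every profile).** *If $n/d$ exceeds a constant depending on $\mathcal K$ and $\sigma$, then*

$$R_n^\star\asymp n^{-2\widetilde\beta/(2\widetilde\beta+1)}+\frac{\mathfrak A}n\log\frac nd .$$

*No constant depends on $d$, and those multiplying the second term depend only on $\sigma$.*

By Theorem 1, the second term is of the order of the representation entropy at $r=\sqrt{d/n}$, divided by $n$. This joins the two models of Anonymous (2027). Equal $\lambda_i=1/s$ give the rate of that paper. They also show that the coefficient of its logarithm is of order $k(d-k)/s$, a dependence on $s$ that was hidden in its constants.

**Gradient spectra.** Active subspaces are usually defined through the matrix $\mathbb E\nabla g\nabla g^\top$ (Constantine et al., 2014). Given $\mu_1\ge\dots\ge\mu_k>0$, let $\mathcal K$ consist of the weakly differentiable links with $|g|\le1$ for which the $i$th largest eigenvalue of this matrix is at most $\mu_i$, for every $i$.

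**Corollary 3 (every spectrum).** *With absolute constants, for all $k$, $\mu$ and $\alpha$,*

$$\sup_{g\in\mathcal K}D_g(\alpha)\asymp\min\Big\{1,\ \frac1\alpha\sum_{i=1}^k\log(1+\alpha\mu_i)\Big\}.$$

For $\mu_i=i^{-a}$ with $a>1$ and $1\le n/d\le k^a$, the representation term in Theorem 4 is therefore the power law $(d/n)^{1-1/a}$.

**A discontinuous link with many coordinates.** Let $\mathcal K$ consist of $g(z)=\operatorname{sign}(z_1\cdots z_k)$ alone, with $k\ge2$.

**Corollary 4 (parity).** *If $n\le c\,dk\log k$, then $R_n^\star\ge c$. If $0<\delta<1$ and $n\ge C\delta^{-1}dk\log(k/\delta)$, then $R_n^\star\le C\delta$.*

The sample size needed exceeds the number of parameters by a factor of order $\log k$, for all $k$ up to $d/4$.

## 6 RELATED WORK AND DISCUSSION

**Minimax theory: the closest prior work.** Anonymous (2027) introduced the metric $\rho_r$, proved Theorem 1 for two blocks, and proved the isotropic rate in Corollary 2 with constants depending on $k$, $s$ and $q$. Baraud & Birgé (2014) give additive upper bounds for composite functions through moduli of continuity of the link. Entropy characterizations of minimax risk are classical (Birgé, 1983; Yang & Barron, 1999; Prasadan & Neykov, 2025), but they leave the local entropy of the class to be computed. Theorem 4 reduces the contribution of the unknown subspace to the $k$-dimensional problem (2). Our exponential-moment argument for penalized estimators follows Barron & Cover (1991).

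**Proportional asymptotics.** The replica-symmetric formulas of Barbier et al. (2019) and Aubin et al. (2018) give exact limits for a fixed known link. With Gaussian weights, their overlap matrix is $I-S$, their entropy term is $\mathcal I(S)$, and (2) is the weak-signal form of their potential. The variational expression is therefore not new. What we add is that it controls the risk non-asymptotically, for unknown links, with constants free of $g$ and $k$. Large widths have been studied for special links, including quadratic networks (Maillard et al., 2024) and hierarchical multi-index targets (Defilippis et al., 2026). The factor $\log k$ for parity is familiar from capacity calculations (Barkai et al., 1990).

**Information bottleneck.** The principle is due to Tishby et al. (1999). Chechik et al. (2005) solved the jointly Gaussian case, and (5) resembles the training objective of Alemi et al. (2017). Shamir et al. (2010) and Kawaguchi et al. (2023) prove generalization upper bounds involving the information in a representation. In our model, Theorem 3 supplies a converse.

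**Geometry.** Szarek (1998) gives dimension-free entropy bounds for homogeneous spaces in unweighted metrics. The quantity $\mathfrak A$ is the sum of the positive roots at $\Lambda$, and its role as a Jacobian exponent on flag manifolds is classical (Helgason, 1984). The divergence $\mathcal J$ is the S-divergence studied by Sra (2016).

**Limitations.** The design is Gaussian, the noise level is fixed, and the upper bound assumes bounded links. The lower bound requires $d\ge4k$. Where $D_g$ jumps, the theorems locate the transition only within a constant factor in $n$. Estimator (5) is an exhaustive search, and efficient algorithms can need many more samples (Damian et al., 2025).

**Perspective.** In this model, smoothness affects the cost of unknown coordinates only through the noise that the link tolerates. Each further nat that must pass through the coordinates takes of order $d$ nats of evidence from the data.

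## APPENDIX ROADMAP

Appendix A proves the channel calculus and Appendix B the entropy bounds. Appendices C and D prove the upper and lower risk bounds. Appendix E treats inner rotations, and Appendix F evaluates the examples.

## A CHANNEL CALCULUS (LEMMA 1)

Identify the degree-$\ell$ Hermite component $g_\ell$ isometrically with a symmetric tensor. If $Z,Z'$ are jointly Gaussian and standard, with $\mathbb EZZ'^\top=M$, Mehler's formula gives

$$\mathbb E\,g(Z)g(Z')=\sum_\ell\langle g_\ell,M^{\otimes\ell}g_\ell\rangle .\tag{6}$$

Two copies of $Z$ that are conditionally independent given $\widetilde Z$ have $M=I-S$. Hence

$$\psi_g(S)=\sum_\ell\big\langle g_\ell,\big(I-(I-S)^{\otimes\ell}\big)g_\ell\big\rangle=\sum_\nu g_\nu^2\Big(1-\prod_i(1-s_i)^{\nu_i}\Big).\tag{7}$$

Here $s_i$ are the eigenvalues of $S$, and $g_\nu$ are the orthonormal Hermite coefficients in its eigenbasis. If $W^\top W'$ is symmetric and positive semidefinite, (6) and (7) give

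$$\|f_{W,g}-f_{W',g}\|^2=2\psi_g(I-W^\top W').\tag{8}$$

**Part (a).** The operators in (7) lie between $0$ and $I$.

**Part (b).** Tensor powers preserve the order of positive semidefinite matrices, so $\psi_g$ is monotone. The function $t\mapsto\prod_i(1-ts_i)^{\nu_i}$ is convex on $[0,1]$. So $t\mapsto\psi_g(tS_1)$ is concave and vanishes at $0$. Thus $\psi_g(S_1)\le K\psi_g(S_1/K)\le K\psi_g(S_2)$.

**Part (c).** Put $B_j=(I-S_j)^{1/2}$, and let $\Gamma_j$ act as $B_j^{\otimes\ell}$ in degree $\ell$. Since $0\preceq\Gamma_j\preceq I$,

$$\|g-\Gamma_jg\|^2\le\|g\|^2-\|\Gamma_jg\|^2=\psi_g(S_j).$$

For the channel $S_3=I-B_1B_2^2B_1=S_1+B_1S_2B_1$, part (a) now gives

$$\psi_g(S_3)=\|g\|^2-\|\Gamma_2\Gamma_1g\|^2=\psi_g(S_1)+\psi_{\Gamma_1g}(S_2)\le3\psi_g(S_1)+2\psi_g(S_2).$$

We have $|S_2^{1/2}v|\le|S_2^{1/2}B_1v|+|(I-B_1)v|$ and $(I-B_1)^2\preceq S_1$. Therefore $S_2\preceq2S_3$, and $(S_1+S_2)/2\preceq\frac32S_3$. Apply (b).

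**Part (d).** For a channel $S'$ on $\mathbb R^d$, the definition gives $\psi_f(S')=\psi_g(W^\top S'W)$. Interlacing and $S'\preceq I$ give $\mathcal I(S')\ge\mathcal I(W^\top S'W)$. Equality holds for the stated lift.

**Part (e).** By polar decomposition, choose $O$ with $M=W^\top VO\succeq0$. Then $I-M\preceq I-M^2=W^\top(I-VV^\top)W$. Apply (8) and monotonicity.

**The term $1/n$.** If the optimal channel is $I$, then $D_g(\alpha)=\operatorname{Var}g$. Otherwise multiply an eigenvalue below $1$ by $1+t$, with $t>0$ small. Optimality and (b) give $\frac12\log(1+t)\le\alpha tD_g(\alpha)$. Letting $t\downarrow0$ yields $D_g(\alpha)\ge1/(2\alpha)$. □

## B REPRESENTATION ENTROPY

### B.1 Proof of Theorem 1

The case $m=0$ is trivial. Order $\lambda_1\le\dots\le\lambda_d$, and put $T=\log(1/r)$ and $A_t=e^{t\Lambda}$. Blocks are the sets of indices with equal $\lambda_i$. By QR decomposition, $\mathcal M=GL_d/P$, where $P$ is the block upper triangular group. Let $o$ be the base point and $\mathcal B_b$ the $\rho_r$-ball of radius $b$ about it.

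The tangent space at $o$ is the quotient $\mathfrak{gl}_d/\mathfrak p$. Identify it with the space $\mathfrak n$ of strictly block lower triangular matrices, with the Frobenius norm. This defines an $O(d)$-invariant volume. Let $\mathbb P_{\mathcal M}$ be its normalization. Taking inverse transposes shows that $\kappa(A_t^{-1}QA_t)=\kappa(A_tQA_t^{-1})$ for orthogonal $Q$.

**Step 1 (Jacobians).** Let $J(B)$ be the Jacobian at $o$ of the action of $B\in GL_d$. Write $B=QR$ with $R\in P$. Then $J(B)$ is the absolute determinant of conjugation by $R$ on the quotient. This map and its inverse have norm at most $\kappa(B)$. Hence

$$J(B)\ge\kappa(B)^{-m},\qquad J(A_T)=e^{\mathfrak AT}.$$

**Step 2 (balls are small).** Let $Qo\in\mathcal B_b$. Since $A_T$ fixes $o$, its Jacobian at $Qo$ is

$$J(A_TQ)=J(A_TQA_T^{-1})\,J(A_T)\ge e^{\mathfrak AT-bm}.$$

As $A_T$ is a diffeomorphism of $\mathcal M$, we get $\mathbb P_{\mathcal M}(\mathcal B_b)\le e^{-\mathfrak AT+bm}$. All balls of radius $b$ have equal measure, so the lower bound follows.

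**Step 3 (balls are large).** If $R$ is block upper triangular and $t\ge0$, then $\|A_tRA_t^{-1}\|\le\|R\|$. Indeed, $z\mapsto e^{z\Lambda}Re^{-z\Lambda}$ is bounded and analytic on the right half-plane, with constant norm on its boundary. By transposition, conjugation by $A_t^{-1}$ contracts block lower triangular matrices.

Put $\varepsilon=\tanh(b/4)$, so that $(1+\varepsilon)/(1-\varepsilon)=e^{b/2}$. Take $N\in\mathfrak n$ with $\|N\|\le\varepsilon$, and set $L=A_T^{-1}NA_T$. Then $\|A_tLA_t^{-1}\|\le\varepsilon$ for $0\le t\le T$. Write $I+L=QR$, so that $\kappa(R)\le e^{b/2}$. Both factors in

$$A_tQA_t^{-1}=(I+A_tLA_t^{-1})\,(A_tR^{-1}A_t^{-1})$$

have condition number at most $e^{b/2}$. Thus $(I+L)o\in\mathcal B_b$.

The chart $L\mapsto(I+L)o$ is injective. Its Jacobian is $J(I+L)\ge e^{-bm/2}$, because left multiplication by $(I+L)^{-1}$ is unipotent on $\mathfrak n$. Therefore

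$$\operatorname{vol}(\mathcal B_b)\ge e^{-\mathfrak AT-bm/2}\,\varepsilon^m\operatorname{Leb}\{N\in\mathfrak n:\|N\|\le1\}.$$

A standard Gaussian element of $\mathfrak n$ is a conditional expectation of a full Gaussian matrix, so its expected norm is at most $2\sqrt d$. Its norm is at most $4\sqrt d$ with probability at least $1/2$, and its density is at most $(2\pi)^{-m/2}\le1/2$. The Lebesgue measure above is thus at least $(4\sqrt d)^{-m}$.

**Step 4 (total volume).** Put $w_i=\int_0^\pi\sin^{i-1}x\,dx\le\pi/\sqrt i$. Multiplying sphere volumes gives $\operatorname{vol}O(d)=2^d\prod_{i<j}w_{j-i}$. Dividing by the same formula for each block,

$$\operatorname{vol}\mathcal M=\prod_{i<j,\ \lambda_i\ne\lambda_j}w_{j-i}.$$

Let $a$ be the number of indices outside a largest block. Each pair in the product contains one of them. For each $i$ we have $\sum_{j\ne i}\log(d/|j-i|)\le2d$, and also $m\ge da/2$. So the sum of $\log(d/(j-i))$ over the pairs is at most $4m$. This gives $\operatorname{vol}\mathcal M\le(\pi e^2/\sqrt d)^m$.

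The powers of $d$ cancel:

$$\mathbb P_{\mathcal M}(\mathcal B_b)\ge e^{-\mathfrak AT}\Big(\frac{e^{-b/2}\tanh(b/4)}{4\pi e^2}\Big)^m.$$

A maximal packing gives $\mathsf E(r;b)\le-\log\mathbb P_{\mathcal M}(\mathcal B_{b/2})$. □

### B.2 Proof of Corollary 1

Both $d_\infty$ and $\mathcal J$ are invariant under congruence, so assume $S_*=I$. Write $S=Qe^{2\operatorname{diag}t}Q^\top$. Round each $t_i$ toward zero to an integer $\tau_i$, which moves $S$ by at most $2$ in $d_\infty$.

Since $\log\cosh t\ge|t|/3$ for $|t|\ge1$, the condition $\mathcal J(S,I)\le u$ implies $\sum_i|\tau_i|\le v:=\lfloor3u\rfloor$. There are at most $(2d+1)^v$ such vectors $\tau$. For each, the profile $\Lambda=\operatorname{diag}\tau$ has $m\le\mathfrak A\le dv$. Theorem 1 with $r=1/e$ covers its frame space by $e^{O(dv)}$ balls of radius $1$.

For $Q,Q'$ in one ball, $e^{-\Lambda}Q^\top Q'e^\Lambda$ has determinant $\pm1$ and condition number at most $e^2$. The two rounded matrices are then within distance $4$, and the original ones within distance $8$. Each ball accounts for at most one member of $\mathcal N$. □

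## C UPPER BOUND (THEOREM 2)

Write $f^*=f_{W,g}$ and $\alpha=n/(80C_1d)$. Put $D=D_g(\alpha)$, and let $S_*$ be the lifted optimal channel of Lemma 1(d). Define

$$\operatorname{pen}(S,f)=C_1d\,\mathcal I(S)+n\psi_f(S),$$

$$L(f)=\sum_i\big[(Y_i-f(X_i))^2-(Y_i-f^*(X_i))^2\big].$$

The estimator minimizes $L+\operatorname{pen}$.

**Step 1 (a good candidate).** By (4), some $S_l$ satisfies $S_l\preceq e^9S_*$ and $\mathcal I(S_l)\le\mathcal I(S_*)$. Since $I-W_lW_l^\top\preceq S_l$, Lemma 1(b) gives

$$\psi_{f^*}(I-W_lW_l^\top)\le\psi_{f^*}(S_l)\le e^9D.$$

By Lemma 1(e) and the rotation invariance of $\mathcal G$, there is a candidate $(S_l,f_0)$ with $\|f_0-f^*\|\le(2e^9D)^{1/2}+\epsilon$. Using Lemma 1(a) and $\mathbb EL(f_0)=n\|f_0-f^*\|^2$,

$$\mathbb EL(f_0)+\operatorname{pen}(S_l,f_0)\le C_1d\,\mathcal I(S_*)+Cn(D+\epsilon^2).\tag{9}$$

**Step 2 (localizing the penalty).** Let $(S,f)$ be any candidate and put $\bar S=(S+S_*)/2$. Optimality of $S_*$ and Lemma 1(a), (c) give

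$$\mathcal I(S_*)-\mathcal I(\bar S)\le\alpha\,\psi_{f^*}(\bar S)\le5\alpha\big(D+2\psi_f(S)+2\|f-f^*\|^2\big).$$

By definition, $\mathcal J(S,S_*)=\mathcal I(S)-\mathcal I(S_*)+2[\mathcal I(S_*)-\mathcal I(\bar S)]$. Since $10C_1d\alpha=n/8$, it follows that

$$\operatorname{pen}(S,f)\ge C_1d\,\mathcal I(S_*)+C_1d\,\mathcal J(S,S_*)-\frac n4\|f-f^*\|^2-\frac n8D.\tag{10}$$

**Step 3 (counting links).** Some known-frame estimator for $\mathcal G$, based on $n'$ observations, has maximal risk below $\epsilon^2/8$. Rounding it identifies a member of any finite subset of $\mathcal G_\epsilon$ with error probability at most $1/2$. On a subset of diameter at most $2t$, the Kullback–Leibler divergences are at most $2n't^2/\sigma^2$. Fano's inequality bounds its size by

$$4\exp(4n't^2/\sigma^2)\le4\exp(\eta nt^2/8).$$

In particular, $\mathcal G_\epsilon$ is finite. Integrating this bound, and likewise the bound of Corollary 1, gives

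$$\sup_l\sum_{h\in\mathcal G_\epsilon}e^{-\eta n\|f_{W_l,h}-f^*\|^2/4}\le8,\qquad\sum_le^{-\eta C_1d\,\mathcal J(S_l,S_*)}\le2.\tag{11}$$

**Step 4 (exponential moments).** Put $v=f-f^*$, so $|v|\le2$. Given $X$, one summand of $L(f)$ is $v^2-2\xi v$. Our choice of $\eta$ gives

$$\mathbb E\big[e^{-\eta(v^2-2\xi v)}\mid X\big]=e^{-\eta(1-2\eta\sigma^2)v^2}\le1-\tfrac34\eta v^2 .$$

Thus $\mathbb Ee^{-\eta L(f)}\le\exp(-\frac34\eta n\|f-f^*\|^2)$. Define

$$U=-L(\widehat f)+\frac n2\|\widehat f-f^*\|^2-C_1d\,\mathcal J(\widehat S,S_*).$$

Bound $e^{\eta U}$ by the corresponding sum over all candidates. Then (11) gives $\mathbb Ee^{\eta U}\le16$, so $\mathbb EU\le\eta^{-1}\log16$.

**Step 5 (assembly).** The minimizing property and (10) imply

$$\frac n4\|\widehat f-f^*\|^2\le U+L(f_0)+\operatorname{pen}(S_l,f_0)-C_1d\,\mathcal I(S_*)+\frac n8D.$$

Take expectations and use (9). The terms in $\mathcal I(S_*)$ cancel, leaving $\mathbb E\|\widehat f-f^*\|^2\le C(D+\epsilon^2+1/n)$. □

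## D LOWER BOUND (THEOREM 3)

**Lemma 2 (small principal angles).** *There is an absolute $K\ge1$ with the following property. Let $p\ge3k$, fix $G'\in\mathrm{St}(p,k)$, and draw $G\in\mathrm{St}(p,k)$ uniformly. Let $t_1\le\dots\le t_k$ be the eigenvalues of $\Sigma=G^\top(I-G'G'^\top)G$. Then, for $u>0$,*

$$\mathbb P\Big(\sum_i\log_+\frac1{Kt_i}\ge u\Big)\le\tfrac14e^{-pu/12}.$$

*Proof.* Put $\theta=p/12$, so $\theta\ge1/4$ and $k\le4\theta$. Let $b_i$ be the squared distance from the $i$th column of $G$ to the span of $G'$ and the earlier columns. The $b_i$ are independent, with laws $\operatorname{Beta}(a_i,k/2)$, where $a_i=(p-k-i+1)/2\ge2\theta$.

The digamma function satisfies $\log y-1/y\le\Psi(y)\le\log y$. Therefore

$$\log\mathbb Eb_i^{-\theta}=\int_0^\theta\big[\Psi(a_i-x+k/2)-\Psi(a_i-x)\big]\,dx\le\theta(\log3+4)\le6\theta .$$

The $b_i$ are the Cholesky pivots of $\Sigma$. So the trailing $j\times j$ minor of $\Sigma^{-1}$ equals $\prod_{i>k-j}b_i^{-1}$, and its $\theta$th moment is at most $e^{6j\theta}$.

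Let $E\in\mathrm{St}(k,j)$ hold eigenvectors for $t_1,\dots,t_j$. The law of $\Sigma$ is invariant under orthogonal conjugation, so $E$ may be taken uniform and independent of the eigenvalues. Let $E_0$ hold the last $j$ coordinate vectors. The minor is at least $\det(E_0^\top E)^2\prod_{i\le j}t_i^{-1}$.

By volume comparison, $\mathrm{St}(k,j)$ has an operator-norm $\frac12$-net of size at most $5^{jk}$. By homogeneity, $\|E-E_0\|\le\frac12$ with probability at least $5^{-jk}$. On that event the squared determinant is at least $4^{-j}$. Hence

$$\mathbb E\prod_{i\le j}t_i^{-\theta}\le5^{jk}4^{j\theta}e^{6j\theta}\le(2500e^6)^{j\theta}.$$

The event in the lemma implies $\prod_{i\le j}(Kt_i)^{-\theta}\ge e^{\theta u}$ for some $j\ge1$. Its probability is thus at most $e^{-\theta u}\sum_{j\ge1}(2500e^6/K)^{j\theta}$. Since $\theta\ge1/4$, an absolute $K$ makes the sum at most $1/4$. □

*Proof of Theorem 3.* Put $\alpha=32n/(\sigma^2d)$. Let $S$ be optimal for $g$, with distortion $D$, and assume $D>0$.

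**Step 1 (tilted frames).** Fix $W$. For a $k$-frame $G$ in its orthogonal complement, of dimension $p=d-k\ge3k$, define

$$W_G=W(I-S)^{1/2}+GS^{1/2}\in\mathrm{St}(d,k),\qquad f_G=f_{W_G,g}.$$

By (8),

$$\|f_G-f_{W,g}\|^2=2\psi_g\big(I-(I-S)^{1/2}\big)\le2D.\tag{12}$$

**Step 2 (close pairs give a better channel).** The variable $f_{G'}(X)$ is a function of $(W^\top X,G'^\top X)$. Given this pair, $W_G^\top X$ has covariance $S^{1/2}\Sigma S^{1/2}$, with $\Sigma$ as in Lemma 2. Therefore

$$\|f_G-f_{G'}\|^2\ge\psi_g(S^{1/2}\Sigma S^{1/2}).$$

Suppose the left side is at most $D/(2K)$. Put $S'=S^{1/2}\min(K\Sigma,I)S^{1/2}$, where the minimum is taken on eigenvalues. Lemma 1(b) gives $\psi_g(S')\le D/2$. Optimality of $S$ then forces

$$\frac12\sum_i\log_+\frac1{Kt_i}=\mathcal I(S')-\mathcal I(S)\ge\frac{\alpha D}2 .$$

Since $p/12\ge d/16$, Lemma 2 shows that, for every $G'$ and uniform $G$,

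$$\mathbb P\Big(\|f_G-f_{G'}\|^2\le\frac D{2K}\Big)\le\tfrac14e^{-2nD/\sigma^2}.$$

**Step 3 (testing).** Greedy selection yields at least $4e^{2nD/\sigma^2}$ functions $f_G$ with pairwise squared distances above $D/(2K)$. By (12), each data law has divergence at most $nD/\sigma^2$ from the law under $f_{W,g}$. Fano's inequality bounds the average testing error below by

$$1-\frac{nD/\sigma^2+\log2}{2nD/\sigma^2+\log4}=\frac12 .$$

Every estimator therefore has risk at least $D/(16K)$ at one of these functions. □

## E INNER ROTATIONS (PROPOSITION 1)

Put $u=\sup_{g\in\mathcal K}\Phi_g(n/k)$, and use the greedy channel net of Section 4.1 in dimension $k$. By (4), each $g\in\mathcal K$ has a net channel $S$ with $\mathcal I(S)\le u$ and $\psi_g(S)\le e^9ku/n$. Since $\mathcal J(S,I)\le\mathcal I(S)$, at most $e^{C_0ku}$ net channels occur. For each we construct a net of rotations.

**The net.** Work in an eigenbasis of $S$. Let $\Delta$ be the diagonal matrix of its $j$ eigenvalues that are at most $1/2$, so that $j\le3u$. For $O\in O(k)$, let $V$ consist of the corresponding $j$ columns. Take a maximal set of rotations whose matrices $V$ are $1$-separated in the norm $\|V\Delta^{-1}\|$. Volume comparison bounds its size by $3^{kj}(\det\Delta)^{-k}\le e^{6ku}$.

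**Its accuracy.** Let $O'$ be a net point within distance $1$ of $O$. Put

$$F=V^\top V'-I=V^\top(V'-V)=(V-V')^\top V'.$$

Both $\|F\Delta^{-1}\|$ and $\|\Delta^{-1}F\|$ are at most $1$. The squared norm of $\Delta^{-1/2}F\Delta^{-1/2}$ is the spectral radius of $\Delta^{-1}F^\top\Delta^{-1}F$, so it too is at most $1$.

Let $p$ be the part of the Hermite expansion of $g$ on which $x_\nu:=\sum_i\nu_is_i\le1/2$. It involves only the $j$ selected variables, and (7) gives $\|g-p\|^2\le3\psi_g(S)$. Expand $(I+F)^{\otimes\ell}-I$ in (6). Each resulting quadratic form is bounded in absolute value by the form with $\Delta$ in place of $F$. Hence

$$\|p(O^\top\cdot)-p(O'^\top\cdot)\|^2\le2\sum_\nu p_\nu^2(e^{x_\nu}-1)\le2\sqrt e\,\psi_g(S).$$

It follows that $\|g(O^\top\cdot)-g(O'^\top\cdot)\|^2\le Cku/n$.

**Estimation.** Take a maximal $\epsilon$-separated subset of $\mathcal K$, now with $\epsilon^2=8R^\circ_{n'}(\mathcal K)+1/n$. Apply least squares to its rotations by the at most $e^{Cku}$ net points. Steps 3–5 of Appendix C apply without a penalty, with $8e^{Cku}$ in place of $16$. The risk is at most $C(\epsilon^2+ku/n+1/n)$, and $ku/n=\sup_g\overline D_g(n/k)$. □

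## F EVALUATING THE CURVE (COROLLARIES 2–4)

### F.1 Two estimates

The first two Bonferroni inequalities, applied in (7), give

$$\mathbb E|S^{1/2}\nabla g|^2-\tfrac12\mathbb E\|S^{1/2}\nabla^2g\,S^{1/2}\|_F^2\le\psi_g(S)\le\mathbb E|S^{1/2}\nabla g|^2,\tag{13}$$

each whenever the derivatives involved are square-integrable.

**Lemma 3 (polynomial approximation).** *If $p$ is a polynomial of degree at most $\ell_i$ in $z_i$, where $\ell_i\ge1$, then*

$$D_g(\alpha)\le4\|g-p\|^2+\alpha^{-1}\sum_i\log(64k\ell_i).$$

*Proof.* Let $S$ be optimal for $g$, with distortion $D$. Put $\Delta=\operatorname{diag}(1/(k\ell_i))$ and $S'=(S^{-1}+\Delta^{-1})^{-1}$. Then $S'\preceq S$, $S'\preceq\Delta$, and

$$\mathcal I(S'/32)-\mathcal I(S)\le\tfrac12\sum_i\log\big(32(1+k\ell_i)\big).$$

Every polynomial $h$ with the stated degrees satisfies $\mathbb E|\Delta^{1/2}\nabla h|^2\le\|h\|^2$. Apply this to the components of $S'^{1/2}\nabla p$. Then (13) gives $\psi_p(S')\ge\frac12\mathbb E|S'^{1/2}\nabla p|^2$, and hence $\psi_p(S'/32)\le\psi_p(S)/16$.

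By Lemma 1(a), $\psi_g(S'/32)\le D/8+\frac{25}8\|g-p\|^2$. Comparing $S$ with $S'/32$ in (2) proves the claim. □

**Lemma 4 (additive witness).** *Put $c_0=1/144$. Let $\omega_i\ge1$ and $\alpha a_i^2\le c_0\log(2\omega_i)$ for all $i$, and set*

$$h(z)=\sum_ia_i\big(\cos\omega_iz_i-e^{-\omega_i^2/2}\big),\qquad v=\sum_ia_i^2.$$

*Every $g$ with $\|g-h\|^2\le c_0v$ has $D_g(\alpha)\ge c_0v$.*

*Proof.* Write $h^{(i)}$ for the $i$th summand. The Hermite tensors of $h$ have the form $\sum_ic_{i\ell}e_i^{\otimes\ell}$, with $\ell\ge2$. For $M=I-S$ we have $\sum_j|M_{ij}|^\ell\le(M^2)_{ii}^{\ell/2}\le M_{ii}^{\ell/2}$. Thus

$$\sum_{i,j}c_{i\ell}c_{j\ell}M_{ij}^\ell\le\sum_ic_{i\ell}^2M_{ii}^{\ell/2},$$

and (7) gives $\psi_h(S)\ge\frac12\sum_i\psi_{h^{(i)}}(S_{ii})$. Gaussian integration gives

$$\psi_{h^{(i)}}(s)=\tfrac12a_i^2\big(1-e^{-\omega_i^2s}\big)\big(1-e^{-\omega_i^2(2-s)}\big),$$

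which is at least $a_i^2/15$ when $s\ge1/(4\omega_i^2)$.

Let $S$ be optimal for $g$. Since $\operatorname{Var}h\le v/2$, (3) gives $\mathcal I(S)\le\alpha\operatorname{Var}g\le\alpha v$. Hadamard's inequality gives $\mathcal I(S)\ge\frac12\sum_i\log(1/S_{ii})$. An index with $S_{ii}<1/(4\omega_i^2)$ contributes at least $\alpha a_i^2/c_0$ to this bound. Such indices therefore carry at most $c_0v$ of the sum $v$.

Hence $\psi_h(S)\ge(1-c_0)v/30\ge v/36$. Lemma 1(a) gives $\psi_g(S)^{1/2}\ge\sqrt v/6-\sqrt v/12$. □

### F.2 Proof of Corollary 2

In this subsection, $O(\cdot)$ may depend on $\mathcal K$.

**Upper bound on the curve.** Put $r=\alpha^{-1/2}<1$ and $h=\sum_{2^j\le1/r}P_jg$, so that $\|g-h\|=O(r)$. Fix an integer $b>\max_i1/\lambda_i$. Plancherel's identity gives $\|\partial_i^bh\|=O(r^{1-b\lambda_i})$.

Put $\ell_i=2br^{-2\lambda_i}$. The squared Hermite coefficients of $h$ with $\nu_i>\ell_i$ sum to at most $(2/\ell_i)^b\|\partial_i^bh\|^2=O(r^2)$. Lemma 3 yields

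$$\sup_{g\in\mathcal K}D_g(\alpha)\le\frac{\widetilde\beta^{-1}\log\alpha+O(1)}\alpha .\tag{14}$$

**Lower bound on the curve.** In Lemma 4 take $\omega_i=\alpha^{\lambda_i/4}$ and $a_i^2=c_0\lambda_i\log\alpha/(4\alpha)$. Fix a smooth compactly supported $\chi$ with values in $[0,1]$, equal to $1$ outside a set of Gaussian measure $c_0/(4k)$. Since $|h|^2\le4kv$, the link $g=\chi h$ satisfies $\|g-h\|^2\le c_0v$.

The Besov norm of $\chi\cos\omega_iz_i$ is $O(\alpha^{1/4})$. Indeed, the blocks with $2^{(j-1)\lambda_i}<2\omega_i$ contribute a geometric sum of that order. Each later block lies at frequency distance at least $\frac12\,2^{(j-1)\lambda_{\min}}$ from $\pm\omega_ie_i$, and $\widehat\chi$ decays rapidly.

So $g$ has Besov norm $O(\alpha^{-1/4}\sqrt{\log\alpha})$, and $g\in\mathcal K$ for large $\alpha$. Lemma 4 gives

$$D_g(\alpha)\ge\frac{c_0^2\log\alpha}{4\widetilde\beta\alpha}.$$

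Finally, $(d-k)/\widetilde\beta\le\mathfrak A\le d/\widetilde\beta$. This identifies the second term of the rate.

**The oracle term.** The known-frame rate $R_n^\circ(\mathcal K)\asymp n^{-2\widetilde\beta/(2\widetilde\beta+1)}$ is standard. Its lower bound is the classical one for bounded anisotropic bumps in a single cube (Birgé, 1983).

For the upper bound, the Besov ball restricted to a unit cube has $L_2$ entropy $O(\delta^{-1/\widetilde\beta})$ at radius $\delta$ (Triebel, 2006, Chapter 5). Following Anonymous (2027, Appendix E), use radius $\delta e^{|y|^2/16}$ on the cube centered at $y\in\mathbb Z^k$. The squared Gaussian errors sum to $O(\delta^2)$, and the entropies sum to $O(\delta^{-1/\widetilde\beta})$. Least squares on the resulting net attains the rate.

By (3) and (14), $\sup_g\overline D_g(n/k)=O(n^{-1}\log^2n)$. Proposition 1 shows that $R_n^\circ(\mathcal G)$ has the same rate. Apply Theorem 4. □

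### F.3 Proof of Corollary 3

Put $L_i=\log(1+\alpha\mu_i)$ and $L=\alpha^{-1}\sum_iL_i$.

For the upper bound, take $S=(I+\alpha\,\mathbb E\nabla g\nabla g^\top)^{-1}$. Then $\mathcal I(S)\le\alpha L/2$. Also $\psi_g(S)\le L$, by (13) and the inequality $x/(1+x)\le\log(1+x)$. So (3) gives $D_g(\alpha)\le\min\{1,\frac32L\}$.

For the lower bound, put $t=\frac{c_0}4\min\{1,1/L\}$ and take

$$a_i^2=\frac{tL_i}\alpha,\qquad\omega_i^2=\frac{\alpha\mu_i}{L_i}=\frac{e^{L_i}-1}{L_i}\ge e^{L_i/2}.$$

These satisfy the conditions of Lemma 4, with $v=tL\le c_0/4$. The gradient covariance of $h$ is diagonal, with entries at most $a_i^2\omega_i^2\le\mu_i$.

Let $g$ be $h$ clipped to $[-1,1]$. Clipping decreases the gradient covariance, so $g\in\mathcal K$. By independence of the summands, $\|g-h\|^2\le\mathbb Eh^4\le3v^2\le c_0v$. Lemma 4 gives $D_g(\alpha)\ge\frac14c_0^2\min\{1,L\}$. □

### F.4 Proof of Corollary 4

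For a scalar channel, the Gaussian sign-correlation formula gives

$$\psi_g(sI)=1-\Big(1-\frac2\pi\arccos(1-s)\Big)^k.$$

This is at most $k\sqrt s$, and at least $1/2$ when $s\ge k^{-2}$.

Each matrix $\mathbb E\nabla g_\ell\nabla g_\ell^\top$ commutes with all signed permutations, so it is scalar. In every orthonormal basis, therefore, $\sum_{|\nu|=\ell}g_\nu^2\nu_i=\ell\|g_\ell\|^2/k$. For $|\nu|=\ell$, the arithmetic–geometric mean inequality gives $\prod_i(1-s_i)^{\nu_i}\le\sum_i(\nu_i/\ell)(1-s_i)^\ell$. By (7),

$$\psi_g(S)\ge\frac1k\sum_i\psi_g(s_iI).$$

If $\alpha\le\frac12k\log k$, the optimal channel has $\mathcal I(S)\le\frac12k\log k$. At most half of its eigenvalues are then below $k^{-2}$, so $D_g(\alpha)\ge1/4$. Theorem 3 gives the first claim.

The channel $(\delta/k)^2I$ gives $D_g(\alpha)\le\overline D_g(\alpha)\le\delta+k\log(k/\delta)/\alpha$. Since $R_n^\circ(\mathcal K)=0$, Theorem 2 and Proposition 1 give the second claim. □
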